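# The Ratio 1.8526 Is Tight for the Greedily Augmented Primal-Dual Algorithm for Priority Facility Location with Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the algorithm of Wang, Xu and Wu for the priority facility location problem with penalties, which scales the opening costs by a factor $\gamma$, runs a primal-dual procedure and then augments greedily. Let $\rho=1.8526\ldots$ be the root of $(\rho-1)e^{\rho-1}=2$. Instances with two levels of service are constructed on which the ratio approaches $\rho$ for all $\gamma$ simultaneously. The worst-case ratio is shown to equal $\max\{\rho,1/\gamma\}$ for $\gamma\le 0.7819\ldots$ and to exceed $\rho$ for every larger $\gamma$. The lower bound $\rho$ persists when a constant number of facilities are guessed. For each fixed $\gamma$ and with $m+2$ levels, it also persists under a final local search that opens at most $m$ facilities per move.

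**Keywords** Facility location problem, greedy augmentation, lower bound, primal-dual, tight example.

## 1 Introduction

The metric uncapacitated facility location problem (UFLP) asks for a set of facilities that minimizes the opening cost plus the distances from the clients to their nearest open facilities. Shmoys, et al.<sup>[1]</sup> obtained the first constant ratio, and Guha and Khuller<sup>[2]</sup> proved the hardness bound $1.463\ldots$. Jain and Vazirani<sup>[3]</sup> gave a primal-dual 3-approximation algorithm, which Charikar and Guha<sup>[4]</sup> improved to 1.853 by cost scaling and greedy augmentation. Other methods brought the ratio to 1.52 and 1.488 (see [5, 6]). Recently, building on a result of OpenAI<sup>[7]</sup>, Hajiaghayi, et al.<sup>[8]</sup> attained the threshold $1.463\ldots$.

In the priority facility location problem (PFLP) of Ravi and Sinha<sup>[9]</sup>, a client can use a facility only if it is opened at a high enough level of service. Mahdian<sup>[10]</sup> adapted the primal-dual algorithm to this problem, and Li, et al.<sup>[11]</sup> reached 1.8526 by greedy augmentation. Xu and Xu<sup>[12]</sup> had obtained the same ratio for the UFLP with penalties. Wang, et al.<sup>[13]</sup> extended it to the priority facility location problem with penalties (PFLPWP) and asked for a further improvement. We know of no smaller published ratio for the PFLP or the PFLPWP. The recent algorithm of Luo<sup>[14]</sup> for the PFLP with outliers adds partial enumeration to the same scheme and has ratio below 1.853.

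Lower bounds are known for some other facility location algorithms. Jain, et al.<sup>[15]</sup> derived tight instances for a greedy algorithm from its factor-revealing programs. Byrka and Aardal<sup>[16]</sup> showed that the ratio of the 1.52-approximation algorithm is at least 1.494. We know of no published example that comes close to 1.8526 for the algorithm of [13].

In this paper, we determine the best ratio that this algorithm can achieve. Let $\theta^*=2.3457\ldots$ be the solution of $\theta\ln\theta=2$, and put

$$\rho=1+\ln\theta^*=1+\frac{2}{\theta^*}=1.8526\ldots,\qquad \gamma^*=\frac{\theta^*}{3}=0.7819\ldots.$$

Let $R(\gamma)$ be the worst-case ratio at scaling factor $\gamma$. Our main result is

$$R(\gamma)=\max\{\rho,1/\gamma\}\quad(0<\gamma\le\gamma^*),\qquad R(\gamma)>\rho\quad(\gamma>\gamma^*).$$

So the best ratio is $\rho$, and it is attained exactly for $0.5397\ldots\le\gamma\le0.7819\ldots$. One sequence of two-level instances gives the lower bound $\rho$ for all $\gamma$ and all ways of breaking ties. Hence it does not help to try every scaling factor and keep the best result.

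The upper bound also settles a numerical point in [13]. Theorem 4.6 there takes $\gamma=0.7192$, where its proof yields only $1+2/(3\gamma)\approx1.927$. Our analysis shows that the ratio at this value is nevertheless $\rho$.

We then examine three ways of strengthening the algorithm. Guessing a constant number of facilities does not bring the ratio below $\rho$, and this covers the priority algorithm of [14]. Neither does a final local search with at most $m$ openings per move, for fixed $\gamma$ and $m+2$ levels. Finally, for fixed $\gamma$, no procedure that only adds facilities to the primal-dual solution has ratio below $5/3$, whatever its running time. All these bounds concern algorithms; they are not hardness results for the problem.

Our instance borrows the distances 1 and 3 from [2], a pruning conflict like that of the tight example in [3], and the harmonic costs of the bad example for greedy set cover<sup>[17]</sup>. The new ingredient is the use of priorities. Low-level clients make the algorithm spend almost the whole optimal opening cost at the right places but at the wrong level. The high-level clients gain nothing from this and then suffer the full loss of the greedy stage.

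Section 2 recalls the problem and the algorithms. Sections 3 and 4 prove the lower and upper bounds. Section 5 treats the three extensions, and Section 6 concludes.

## 2 Priority Facility Location with Penalties and Its Algorithms

An instance has a set $\mathcal F$ of sites and a set $\mathcal C$ of clients in a metric space with distances $c_{ij}$. Several of them may share a location. Client $j$ has a level $l_j\in\{1,\dots,L\}$ and a penalty $p_j$. A *facility* is a pair $(i;l)$ of a site and a level. Its opening cost $f_i(l)$ is non-decreasing in $l$, and it is *eligible* for $j$ if $l\ge l_j$.

For a set $S$ of facilities, let $f(S)$ be its total opening cost and define

$$D_j(S)=\min\Big\{p_j,\ \min_{(i;l)\in S,\ l\ge l_j}c_{ij}\Big\},\qquad C(S)=\sum_{j\in\mathcal C}D_j(S),\qquad \operatorname{cost}(S)=f(S)+C(S).$$

Thus the service cost $C(S)$ includes the penalties. The minimum of $\operatorname{cost}(S)$ is denoted by OPT. The PFLP is the case of infinite penalties. The *saving* of a facility with respect to $S$ is $C(S)-C(S\cup\{(i;l)\})$. We write $x^+=\max\{x,0\}$.

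The two algorithms of [13] are as follows.

**Algorithm 1** (The primal-dual algorithm)

**Stage 1** The budgets $\alpha_j$ start at zero and grow with time at unit rate. Client $j$ contributes $(\alpha_j-c_{ij})^+$ to every eligible facility $(i;l)$. A facility becomes *tight* when its contributions add up to its opening cost. Client $j$ is *frozen* as soon as $\alpha_j=p_j$, or $\alpha_j\ge c_{ij}$ for a tight eligible facility $(i;l)$. Its budget and contributions then stay fixed. The stage ends when all clients are frozen.

**Stage 2** Scan the tight facilities in non-increasing order of level. Keep a facility if it has no positive contributor in common with a facility kept earlier.

**Algorithm 2** (Scaling and greedy augmentation, with parameter $\gamma>0$)

**Stage 1** Run Algorithm 1 with opening costs $\gamma f_i(l)$. Let $S_0$ be the set of kept facilities, and set $S:=S_0$.

**Stage 2** While the saving of some facility exceeds its original cost, add to $S$ a facility with the largest ratio of saving to original cost. A positive saving at zero cost counts as an infinite ratio. Return the final set $S_g$.

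We define $R(\gamma)$ as the supremum of $\operatorname{cost}(S_g)/\mathrm{OPT}$ over all instances and all ways of breaking ties. Each lower bound below holds for every way of breaking ties.

In the examples, clients have positive rational demands, which multiply their service costs and contributions. This is only a shorthand. Multiply all demands and opening costs by a common denominator of the demands, and replace each client by co-located unit clients. Neither the behavior of the algorithms nor the ratio changes.

## 3 The Lower Bound

We first describe a family of instances and then follow Algorithm 2 on it.

### 3.1 The Grid Instance

Fix $\eta\in[0,1/10]$ and $\varphi$ with $\max\{3\eta,\eta/\gamma\}<\varphi\le2$. The main case is $\eta=0$; positive $\eta$ is used only for $\gamma>\gamma^*$. Let $n$ be a large integer, let $k=n^2$, and put

$$\sigma_t=2+\eta-\frac{(1-\eta)t}{2k},\qquad t=0,1,\dots,4k.$$

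This sequence decreases from $2+\eta$ to $3\eta$. Let $h$ be the largest index with $\sigma_h\ge\varphi$, and define

$$\lambda=\sigma_h,\qquad \lambda'=\lambda-\frac{\eta}{\gamma}-\frac3n,\qquad g_t=\Big(1-\frac1n\Big)\frac{1-\eta}{2}\cdot\frac{\lambda}{\sigma_{t-1}}\quad(1\le t\le h).\tag{1}$$

We take $n\ge3$ so large that $\lambda'>0$ and every $g_t>1/(2n)$. This is possible because $g_t\ge\varphi/7$. For $\eta=0$, none of these choices depends on $\gamma$.

**Instance 1** There are two levels. The *grid clients* form a $4k\times4k$ array, and each has demand $1/(16k)$. The rows are divided into $k$ *bands* of four rows. So a row or a column has demand $1/4$, and a band has demand 1. There are also a *hub* client $v$ and one *anchor* client for each band.

| Client | Demand | Level | Penalty per unit |
|---|---|---|---|
| grid client | $1/(16k)$ | 2 | 3 |
| hub $v$ | $n$ | 2 | 2 |
| anchor | $k$ | 1 | 1 |

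The sites are as follows.

| Site | Cost at level 1 | Cost at level 2 | Position |
|---|---|---|---|
| $o_r$, $1\le r\le k$ | $\lambda$ | $\lambda$ | edges of length $1-\eta$ to the clients of band $r$ |
| $w_r$, $1\le r\le k$ | $\lambda'$ | $5$ | at the location of $o_r$ |
| $u_a$, $1\le a\le4k$ | $3/4$ | $3/4$ | edges of length 1 to the clients of row $a$ and to $v$ |
| $s_t$, $1\le t\le h$ | $g_t$ | $g_t$ | edges of length $1+2\eta$ to the clients of column $t$ |

The anchor of band $r$ is also at the location of $o_r$. Distances are shortest-path lengths in this bipartite graph. They have three properties.

**(a)** Every edge is a shortest path.

**(b)** The hub is at distance more than 2 from every site other than the $u_a$. The anchor of band $r$ is at distance more than 1 from every site other than $o_r$ and $w_r$.

**(c)** A grid client is at distance $3-2\eta$ from the three other sites $u_a$ of its band, and at distance at least 3 from all remaining non-adjacent sites. It is within distance 3 of every $u_a$. Here $w_r$ counts as adjacent to band $r$.

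Properties (a) and (b) hold because all edge lengths lie in $[0.9,1.2]$. For (c), it suffices to consider paths of three edges from the client to a non-adjacent site. If the first site on the path is $o_r$, the path ends at a site $u_a$ of the band with length $3-2\eta$, or at a site $s_t$ with length 3. If the first site is $u_a$, the last edge has length at least 1, since a shorter edge would end at the client's own $o_r$. If the first site is $s_t$, the length is at least $2(1+2\eta)+1-\eta\ge3$. The last assertion of (c) follows from the path through $v$.

We call $(w_r;1)$ a *basic* facility, $(u_a;2)$ a *row* facility and $(s_t;2)$ a *column* facility. The facilities $(o_r;1)$, $(o_r;2)$ and $(w_r;2)$ are the *premium* facilities of band $r$, and each costs at least $\lambda$. By (b), the facilities $(u_a;1)$ and $(s_t;1)$ never receive a contribution or give a saving, so we ignore them.

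Since a grid client never pays more than 3 per unit, (c) shows that a row facility saves the grid clients at most

$$\frac14\cdot2+\frac34\cdot2\eta<\frac34\tag{2}$$

with respect to any set.

### 3.2 Analysis of Instance 1

We show that every solution without a premium facility is expensive, and that neither stage of Algorithm 2 opens one. Put

$$A(\eta)=1-\eta+2\varphi-\frac\eta\gamma+\varphi\ln\frac{2+\eta}{\varphi},\qquad B(\eta)=1-\eta+\varphi.$$

All asymptotic statements refer to $n\to\infty$. Note that $\lambda\to\varphi$.

**Lemma 3.1** *The set $S^*=\{(o_1;2),\dots,(o_k;2),(u_1;2)\}$ pays no penalties and satisfies*

$$f(S^*)=k(\varphi+o(1)),\qquad C(S^*)=k(1-\eta+o(1)).$$

*Every set without a premium facility costs at least $k(A(\eta)-o(1))$.*

*Proof* We have $f(S^*)=k\lambda+3/4$ and $C(S^*)=k(1-\eta)+n$.

Let $S$ contain no premium facility. We bound its cost without counting the hub. By (2), removing a row facility does not increase this quantity, so we may assume that $S$ contains none. Each anchor, together with its basic facility, costs at least $\min\{\lambda',k\}=\lambda'$. A column $t>h$ costs $3/4$. A column $t\le h$, together with its facility, costs at least

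$$\min\Big\{g_t+\frac{1+2\eta}{4},\ \frac34\Big\}=g_t+\frac{1+2\eta}{4},$$

because $g_t\le(1-\eta)/2$. The total is at least

$$k\lambda'+3k-\frac{h(1-\eta)}2+\sum_{t=1}^hg_t=k(\lambda'+1-\eta+\lambda)+\sum_{t=1}^hg_t.$$

Finally, (1) gives the Riemann sum

$$\frac1k\sum_{t=1}^hg_t=\Big(1-\frac1n\Big)\lambda\sum_{t=1}^h\frac{\sigma_{t-1}-\sigma_t}{\sigma_{t-1}}\longrightarrow\varphi\ln\frac{2+\eta}{\varphi}.\qquad\blacksquare$$

**Lemma 3.2** *The set $S_0$ consists of basic facilities and at most one row facility. If $n>\gamma$, then no budget reaches its penalty, and $S_0$ consists of all basic facilities and exactly one row facility.*

*Proof* Let $T=\min\{3,1+2\gamma/n\}$. Up to time $T$, a column facility collects at most $\frac14\cdot\frac{2\gamma}{n}<\gamma g_t$.

A premium facility of band $r$ is paid only by that band and its anchor. The anchor gives at most $\gamma\lambda'$, since it contributes the same amount to $(w_r;1)$. Up to time $T$, the band gives at most $\eta+2\gamma/n$. The total is at most

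$$\gamma\lambda'+\eta+\frac{2\gamma}{n}=\gamma\lambda-\frac\gamma n<\gamma\lambda.\tag{3}$$

Hence no column or premium facility is tight by time $T$.

We claim that all clients are frozen by time $T$. If $n\le\gamma$, then $T=3$ and the penalties ensure this. If $n>\gamma$, put

$$T'=1+\frac{3\gamma}{4n+1}<\min\{2,T\}.$$

Before time 2, a row facility is paid only by its row and the hub, which are at distance 1 and have total demand $n+1/4$. So no level-2 facility is tight before $T'$, and no level-2 client freezes before $T'$. At time $T'$ all row facilities become tight and all level-2 clients freeze. Each anchor makes its basic facility tight at time $\gamma\lambda'/k<1$ and freezes then. This proves the claim.

In both cases a row facility can become tight only after time 1. Therefore $\alpha_v>1$, and the hub contributes positively to every row facility. So exactly one row facility is kept if any is tight. The only contributor of a basic facility is its anchor, which contributes to no other tight facility. So every tight basic facility is kept. ∎

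**Lemma 3.3** *The set $S_g$ consists of all basic facilities, all column facilities and at most one row facility.*

*Proof* We show by induction that the current set $S$ has no premium facility and at most one row facility. This holds for $S_0$ by Lemma 3.2. Once a row facility is open, another one saves nothing for the hub, so by (2) it is never added.

Let $(s_t;2)\notin S$. By (c), the clients of column $t$ pay 3 per unit in all bands except possibly one. The saving of $(s_t;2)$ is therefore at least

$$\Big(1-\frac1k\Big)\frac{2-2\eta}{4}>g_t\,\frac{\sigma_{t-1}}{\lambda}\ge g_t.\tag{4}$$

Suppose that $b$ column facilities are open, and consider a premium facility of band $r$. For a client of this band, it saves at most $3\eta$ per unit in an open column and at most $2+\eta$ per unit elsewhere. So its saving on grid clients is at most

$$\frac{b}{4k}\cdot3\eta+\Big(1-\frac b{4k}\Big)(2+\eta)=\sigma_b.$$

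The only other client it can help is the anchor of band $r$. There are three cases.

(i) $(w_r;1)\notin S$. This basic facility has ratio $k/\lambda'$, and the premium facility has ratio at most $(k+\sigma_0)/\lambda$. The former is larger, since $k(\lambda-\lambda')\ge3n>\sigma_0\lambda'$.

(ii) $(w_r;1)\in S$ and $b<h$. The premium facility has ratio at most $\sigma_b/\lambda$. Some column facility with $t\le b+1$ is closed, and by (4) its ratio exceeds $\sigma_{t-1}/\lambda\ge\sigma_b/\lambda$.

(iii) $(w_r;1)\in S$ and $b=h$. The saving of the premium facility is at most $\sigma_h=\lambda$, which does not exceed its cost.

In no case is the premium facility added, and the induction is complete. A closed basic facility saves $k>\lambda'$, and a closed column facility saves more than its cost by (4). Hence all of them are open at the end. ∎

**Remark 3.4** If $n>\gamma$, no budget reaches its penalty, and by (c) every client $j$ has an eligible facility of $S_0$ within distance $p_j$. Making all penalties infinite then changes neither the run nor the costs of $S_g$ and $S^*$. So for each fixed $\gamma$, the bounds obtained from Instance 1 also hold for the PFLP.

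We can now state the lower bounds.

**Theorem 3.5** (i) *For every $\theta\ge1$ and $\varepsilon>0$, there are a two-level instance and a solution $S^*$ such that, for all $\gamma>0$,*

$$\operatorname{cost}(S_g)\ge(1-\varepsilon)\Big[(1+\ln\theta)f(S^*)+\Big(1+\frac2\theta\Big)C(S^*)\Big],$$

*with $f(S^*),C(S^*)>0$. In particular, for $\theta=\theta^*$, we have $\operatorname{cost}(S_g)\ge(1-\varepsilon)\rho\,\mathrm{OPT}$ for all $\gamma>0$ on a single instance.*

(ii) *If $\gamma>\gamma^*$, then $R(\gamma)>\rho$, already on two-level instances.*

(iii) *For every $\gamma>0$, $R(\gamma)\ge1/\gamma$.*

*Proof* By Lemmas 3.1 and 3.3, $\operatorname{cost}(S_g)\ge k(A(\eta)-o(1))$ and $\operatorname{cost}(S^*)=k(B(\eta)+o(1))$.

(i) Take $\eta=0$ and $\varphi=2/\theta$. The instance and the error terms do not depend on $\gamma$, and

$$A(0)=(1+\ln\theta)\varphi+\Big(1+\frac2\theta\Big).$$

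The claim follows because $f(S^*)/k\to\varphi$ and $C(S^*)/k\to1$.

(ii) Take $\varphi=2/\theta^*=\rho-1$. Then $A(0)=\rho B(0)$, and

$$A'(0)-\rho B'(0)=-1-\frac1\gamma+\frac\varphi2+\rho=\frac1{\gamma^*}-\frac1\gamma>0.$$

Hence $A(\eta)/B(\eta)>\rho$ for a small fixed $\eta>0$.

(iii) Take one client with penalty 1 and one facility at distance 0 with cost $(1-\varepsilon)/\gamma$. The facility becomes tight at time $1-\varepsilon$ and is opened, while $\mathrm{OPT}\le1$. ∎

## 4 The Matching Upper Bound

The analysis in [4, 13] ties the greedy stage to the value $\theta=3\gamma$. We charge client by client instead, which allows any $\theta\ge\max\{1,3\gamma\}$.

Fix an arbitrary instance with unit demands and an arbitrary solution $S^*$. Write

$$F^*=f(S^*),\qquad d_j=D_j(S^*),\qquad D_j=D_j(S_0),\qquad e_j=(\alpha_j-d_j)^+,$$

where $\alpha_j$ is the final budget. The first lemma restates the primal-dual analysis of [3, 13] for individual clients.

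**Lemma 4.1** *We have $\sum_je_j\le\gamma F^*$, and $D_j\le3\alpha_j$ for every $j$. Moreover, there are shares $F_j\ge0$ with $\sum_jF_j=f(S_0)$ such that $\gamma F_j+D_j\le\alpha_j$ whenever $F_j>0$.*

*Proof* A client that pays its penalty in $S^*$ has $e_j=0$. For a client served by $(i;l)\in S^*$, the number $e_j$ is its contribution to $(i;l)$. The contributions to this facility total at most $\gamma f_i(l)$, which gives the first inequality.

If $\alpha_j=p_j$, then $D_j\le\alpha_j$. Otherwise $j$ was frozen by an eligible facility $(i;l)$ with $c_{ij}\le\alpha_j$ that was tight by time $\alpha_j$. If this facility is kept, then again $D_j\le\alpha_j$. If not, it shares a positive contributor $j'$ with a kept facility $(i';l')$, where $l'\ge l$. Client $j'$ was frozen by the time $(i;l)$ became tight, so $\alpha_{j'}\le\alpha_j$. Therefore $D_j\le c_{ij}+c_{ij'}+c_{i'j'}\le3\alpha_j$.

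A client contributes positively to at most one $(i;l)\in S_0$. If it does, put $F_j=(\alpha_j-c_{ij})/\gamma$ and note that $D_j\le c_{ij}$. Otherwise put $F_j=0$. The shares sum to $f(S_0)$ because all kept facilities are tight. ∎

The next lemma is the greedy augmentation argument of [2, 4], with $S_0\cup S^*$ as the comparison solution.

**Lemma 4.2** *For every $\theta\ge1$,*

$$\operatorname{cost}(S_g)\le F^*\ln\theta+\sum_{j\in\mathcal C}\Big[F_j+\min\{D_j,d_j\}+\frac{(D_j-d_j)^+}{\theta}\Big].\tag{5}$$

*Proof* Let $K=C(S_0\cup S^*)=\sum_j\min\{D_j,d_j\}$, and put $X(S)=C(S)-K$ for $S\supseteq S_0$. The savings of the facilities of $S^*$ with respect to $S$ sum to at least

$$C(S)-C(S\cup S^*)\ge X(S).\tag{6}$$

Fix $\Phi>F^*$. Define $\psi(x)=x$ for $x\le\Phi$ and $\psi(x)=\Phi(1+\ln(x/\Phi))$ for $x>\Phi$. This function is concave and differentiable.

Consider a greedy step with cost $c$ and saving $s$, and let $X=X(S)$ before the step. We claim that $c\le s\psi'(X)$. For $X\le\Phi$ this follows from $s>c$. For $X>\Phi$, by (6) some facility of $S^*$ has ratio at least $X/\Phi$, so the chosen facility does too. By concavity,

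$$c\le s\psi'(X)\le\psi(X)-\psi(X-s).$$

Thus $f(S)+\psi(X(S))$ never increases.

At the end no saving exceeds the corresponding cost, so (6) gives $X(S_g)\le F^*<\Phi$. Hence

$$\operatorname{cost}(S_g)=K+f(S_g)+\psi(X(S_g))\le K+f(S_0)+\psi(X(S_0)).$$

The tangent at $\theta\Phi$ gives $\psi(x)\le\Phi\ln\theta+x/\theta$. Substitute $X(S_0)=\sum_j(D_j-d_j)^+$ and let $\Phi$ decrease to $F^*$. ∎

**Lemma 4.3** *For every $\theta\ge\max\{1,3\gamma\}$,*

$$\operatorname{cost}(S_g)\le(1+\ln\theta)f(S^*)+\max\Big\{1+\frac2\theta,\ \frac1\gamma\Big\}C(S^*).$$

*Proof* Let $\mu=\max\{1+2/\theta,1/\gamma\}$, and let $Q_j$ be the bracket in (5). We use $\alpha_j\le d_j+e_j$ and Lemma 4.1 in three cases.

(i) $F_j=0$. Since $D_j\le3(d_j+e_j)$,

$$Q_j\le d_j+\frac{2d_j+3e_j}{\theta}\le\mu d_j+\frac{e_j}\gamma.$$

(ii) $F_j>0$ and $D_j\ge d_j$. Since $\theta\ge\gamma$,

$$Q_j\le\frac{d_j+e_j-D_j}{\gamma}+d_j+\frac{D_j-d_j}{\theta}\le d_j+\frac{e_j}\gamma.$$

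(iii) $F_j>0$ and $D_j<d_j$. Then

$$Q_j\le\frac{d_j-D_j}{\gamma}+D_j+\frac{e_j}\gamma\le\mu d_j+\frac{e_j}\gamma.$$

Summing gives $\sum_jQ_j\le\mu C(S^*)+F^*$, and the lemma follows from (5). ∎

Combining the two bounds gives the main theorem.

**Theorem 4.4** *For the PFLPWP, the worst-case ratio of Algorithm 2 satisfies*

$$R(\gamma)=\max\{\rho,1/\gamma\}\quad(0<\gamma\le\gamma^*),\qquad \rho<R(\gamma)\le1+\ln(3\gamma)\quad(\gamma>\gamma^*).$$

*Hence $\min_\gamma R(\gamma)=\rho$, and the minimum is attained exactly on $[1/\rho,\gamma^*]$.*

*Proof* The lower bounds are Theorem 3.5. For the upper bounds, apply Lemma 4.3 to an optimal solution with $\theta=\max\{\theta^*,3\gamma\}$. ∎

## 5 Lower Bounds for Extensions of Algorithm 2

### 5.1 Partial Enumeration

A *branch with $m$ seeds* chooses a set $H$ of at most $m$ facilities and a threshold $\tau\in[0,\infty]$. It makes the facilities of $H$ free, deletes the other facilities that cost more than $\tau$, and runs Algorithm 2. The result, together with $H$, is evaluated at the original costs.

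**Theorem 5.1** *For every $m$ and $\varepsilon>0$, there is a two-level instance on which every branch with $m$ seeds costs at least $(\rho-\varepsilon)\mathrm{OPT}$, for all $\gamma>0$. For each fixed $\gamma$, there is such an instance of the PFLP.*

*Proof* Take $M$ copies of Instance 1 with $\eta=0$ and $\varphi=\rho-1$. Place them at a mutual distance that exceeds both 3 and the diameter of a copy. No client then contributes to, or saves from, a facility of another copy. At least $M-m$ copies contain no member of $H$. Consider one of them.

Since $\lambda>3/4$, the premium facilities are exactly those of cost at least $\lambda$. If $\tau<\lambda$, all of them are deleted. If $\tau\ge\lambda$, only premium facilities can be deleted, and the proofs of Lemmas 3.2 and 3.3 apply unchanged. In both cases no premium facility opens in this copy. By Lemma 3.1 the ratio is at least $(1-m/M)(\rho-o(1))$. Take $M$ and $n$ large.

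For fixed $\gamma$, take $n>\gamma$ and make the penalties infinite. This lowers no cost, so the case $\tau<\lambda$ is unaffected. If $\tau\ge\lambda$, each copy retains a level-2 facility. Hence all budgets, and by Lemma 4.1 all values $D_j(S_0)$, are bounded independently of the distance between copies. For a large enough distance the copies again do not interact, and Remark 3.4 applies. ∎

When all clients must be served, the priority algorithm of [14, Section 4] returns the best of such branches with $m=2$ and $\gamma=0.782$. Its worst-case ratio, shown there to be below 1.853, is therefore at least $\rho$.

### 5.2 Local Search

In Instance 1, exchanging $(w_r;1)$ for $(o_r;2)$ improves the output. One might therefore hope that a final local search lowers the ratio. Call a set $S$ *$m$-locally optimal* if $\operatorname{cost}(S')\ge\operatorname{cost}(S)$ whenever $|S'\setminus S|\le m$. A move may close any number of facilities, so this includes the moves of [4] and the bounded swaps of [18].

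**Theorem 5.2** *For every $m\ge1$, $\gamma>0$ and $\varepsilon>0$, there is an instance with $m+2$ levels on which $S_g$ is $m$-locally optimal and costs at least $(\rho-\varepsilon)\mathrm{OPT}$.*

*Proof* Start from Instance 1 with $\eta=0$, $\varphi=\rho-1$ and large $n>\max\{\gamma,m+1\}$. Give the grid clients and the hub level $m+2$. The sites $o_r,u_a,s_t$ keep their costs at all levels, and row and column facilities now have level $m+2$. Put $x_q=k^{-3(m+2-q)}$ for $1\le q\le m+2$, and change each band $r$ as follows.

- Attach $w_r$ to $o_r$ by an edge of length $x_{m+1}$. It costs $\lambda'$ up to level $m+1$ and $k^2$ at level $m+2$.
- For $1\le q\le m$, attach a new site $z_{r,q}$ to $w_r$ by an edge of length $x_q$. It costs $1/k$ up to level $q$ and $k^2$ at higher levels. Write $z_{r,m+1}=o_r$.
- Replace the anchor by $m+1$ anchors located at $w_r$. The $q$th has level $q$, demand $k^2/x_{q+1}$ and penalty 1.

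The premium facilities are now those at the sites $o_r$ and those of cost $k^2$.

For a comparison solution, open all $(o_r;m+2)$, all $(z_{r,q};q)$ with $q\le m$, and one row facility. Each anchor pays $k^2x_q/x_{q+1}=1/k$. So this solution costs only $2m+1$ more than $S^*$ in Lemma 3.1.

We next follow the algorithm. The anchors of band $r$ together contribute to any facility at most what they contribute to $(w_r;m+1)$, which is at most $\gamma\lambda'$. No grid client is closer to a premium facility of band $r$ than to $o_r$. So (3) still holds, no premium or column facility becomes tight, and the grid clients and the hub behave as in Lemma 3.2.

The last anchor has demand $k^2$. Within distance 1, its only eligible non-premium facility is $(w_r;m+1)$. This facility therefore becomes tight by time $\gamma\lambda'/k^2<1$, and all anchors of the band are frozen by then. Any other tight facility at $w_r$ or at a site $z_{r,q}$ has level at most $m$ and shares a positive contributor with $(w_r;m+1)$. It is therefore discarded.

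Thus $S_0$ consists of all $(w_r;m+1)$ and one row facility. All anchors now pay zero, so facilities below level $m+2$ give no saving. As in Lemma 3.3, the greedy stage adds exactly the column facilities. The output costs the same as in Instance 1, which gives the stated ratio. Its cost is $O(k)$, hence less than $k^2$ for large $n$.

It remains to prove local optimality. Suppose that $|S'\setminus S_g|\le m$ and $\operatorname{cost}(S')<\operatorname{cost}(S_g)$. Then $S'$ has no facility of cost $k^2$. In each band, at least one of the $m+1$ sites $z_{r,q}$ has no facility in $S'$. If $w_r$ had none either, the $q$th anchor would pay at least $x_{q+1}$ per unit, or $k^2$ in total. So $S'$ spends at least $k\lambda'$ at the sites $w_r$, on facilities that the grid clients and the hub cannot use.

Let $G$ be the opening cost of the level-$(m+2)$ facilities of $S'$ plus the service cost of the grid clients and the hub. Then $\operatorname{cost}(S')\ge k\lambda'+G$. None of the following successive changes increases $G$.

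1. Add each missing column facility. At most $m+1$ bands have an open row or premium facility, so the saving is at least $\frac12(1-\frac{m+1}{k})\ge g_t$.
2. Remove each $(o_r;m+2)$. With all column facilities open, the loss is at most $\sigma_h=\lambda$.
3. Make the number of row facilities exactly one. Each now saves the grid clients $\lambda/4<3/4$, and the first also saves the hub $n>3/4$.

By the symmetry of the rows, the resulting value is $\operatorname{cost}(S_g)-k\lambda'$. Hence $\operatorname{cost}(S')\ge\operatorname{cost}(S_g)$, a contradiction. ∎

### 5.3 Arbitrary Augmentation

Finally, we replace the greedy stage by the best possible choice of additional facilities.

**Theorem 5.3** *For every $\gamma>0$ and $\varepsilon>0$, there is a two-level instance on which every $S\supseteq S_0$ costs at least $(5/3-\varepsilon)\mathrm{OPT}$. For $\gamma=1$, every instance has a set $S\supseteq S_0$ of cost at most $\frac53\mathrm{OPT}$.*

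*Proof* Take Instance 1 with $\eta=0$, $\varphi=2$ and $n>\gamma$. Then $h=0$ and $\lambda=2$. By Lemma 3.2, $S$ contains all basic facilities, which cost $k(2-3/n)$. As in Lemma 3.1, we may ignore the hub and the row facilities. Each band, together with its premium facilities, costs at least $\min\{3,\lambda+1\}=3$. So $\operatorname{cost}(S)\ge k(5-3/n)$, while $\mathrm{OPT}\le k(3+o(1))$.

Now let $\gamma=1$ and let $S^*$ be optimal. Lemma 4.1 gives

$$3f(S_0)+C(S_0)\le3\sum_j\alpha_j\le3\sum_j(d_j+e_j)\le3\,\mathrm{OPT}.$$

The cheaper of $S_0$ and $S_0\cup S^*$ therefore costs at most

$$\frac13\big(f(S_0)+C(S_0)\big)+\frac23\big(f(S_0)+\mathrm{OPT}\big)\le\frac53\,\mathrm{OPT}.\qquad\blacksquare$$

## 6 Conclusion

We have shown that $\rho=1.8526\ldots$ is the exact worst-case ratio of the algorithm of [13] under its best scaling factors, and that these factors form the interval $[1/\rho,\gamma^*]$. A better ratio for the PFLPWP therefore needs a change of algorithm. For a fixed scaling factor, a ratio below $5/3$ needs an algorithm that gives up some facilities of the primal-dual solution. We have not determined the exact value of $R(\gamma)$ for $\gamma>\gamma^*$, nor the effect of local moves that may open as many facilities as there are levels.

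## References

[1] Shmoys D B, Tardos É, and Aardal K I, Approximation algorithms for facility location problems, *Proceedings of STOC*, 1997, 265–274.

[2] Guha S and Khuller S, Greedy strikes back: Improved facility location algorithms, *J. Algorithms*, 1999, **31**: 228–248.

[3] Jain K and Vazirani V V, Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation, *J. ACM*, 2001, **48**: 274–296.

[4] Charikar M and Guha S, Improved combinatorial algorithms for facility location problems, *SIAM J. Comput.*, 2005, **34**: 803–824.

[5] Mahdian M, Ye Y, and Zhang J, Approximation algorithms for metric facility location problems, *SIAM J. Comput.*, 2006, **36**: 411–432.

[6] Li S, A 1.488-approximation algorithm for the uncapacitated facility location problem, *Proceedings of ICALP*, Part II, 2011, 77–88.

[7] OpenAI, The approximation threshold for metric $k$-median, preprint, github.com/openai/math, 2026.

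[8] Hajiaghayi M, Mahdian M, and Mirrokni V, Metric facility location at the approximation threshold, arXiv:2611.35229, 2026.

[9] Ravi R and Sinha A, Multicommodity facility location, *Proceedings of SODA*, 2004, 342–349.

[10] Mahdian M, Facility location and the analysis of algorithms through factor-revealing programs, Ph.D. thesis, Massachusetts Institute of Technology, 2004.

[11] Li G, Wang Z, and Wu C, Approximation algorithms for the stochastic priority facility location problem, *Optimization*, 2013, **62**(7): 919–928.

[12] Xu G and Xu J, An improved approximation algorithm for uncapacitated facility location problem with penalties, *J. Comb. Optim.*, 2009, **17**: 424–436.

[13] Wang F, Xu D, and Wu C, Approximation algorithms for the priority facility location problem with penalties, *J. Syst. Sci. Complex.*, 2015, DOI: 10.1007/s11424-014-2157-2.

[14] Luo H, Exact-quota facility location: A transfer framework and three approximation guarantees, arXiv:2611.18262, 2026.

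[15] Jain K, Mahdian M, Markakis E, Saberi A, and Vazirani V V, Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP, *J. ACM*, 2003, **50**: 795–824.

[16] Byrka J and Aardal K, The approximation gap for the metric facility location problem is not yet closed, *Oper. Res. Lett.*, 2007, **35**: 379–384.

[17] Chvátal V, A greedy heuristic for the set-covering problem, *Math. Oper. Res.*, 1979, **4**: 233–235.

[18] Arya V, Garg N, Khandekar R, Meyerson A, Munagala K, and Pandit V, Local search heuristics for $k$-median and facility location problems, *SIAM J. Comput.*, 2004, **33**: 544–562.
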